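# OPTIMAL RATES FOR ESTIMATING SMOOTH CUSP CURVES

Claude

*Autonomous unpublished manuscript*

## Abstract

A surface observed on an $n\times n$ grid, in normal noise of known variance, has cusps of order $\alpha\in[0,1)$ along unknown curves. Wang (1998) gave the Hausdorff rate $n^{-1/(1+\alpha)}$, up to logarithms, for locating the curves. We determine the minimax rate under a uniform lower bound on the cusps and a matching upper bound on the gradient off the curves. For arbitrary curves it is $(\sqrt{\log n}/n)^{1/(1+\alpha)}$. For boundedly many curves of smoothness $\gamma>1$, which may cross or touch but have no free ends, it is the larger of $1/n$ and $(\log n/n^4)^{1/(3+4\alpha+1/\gamma)}$. This is faster than Wang's rate by a power of $n$ whenever $\alpha>0$. If the cusps are known to keep their sign along the curves, the second term improves to $(\log n/n^2)^{1/(1+2\alpha+1/\gamma)}$. The lower bounds hold once the constants defining the classes are generous enough. The estimate is tuned to these constants and adapts locally to $\gamma$. It also adapts to $\alpha$ when the surface is Hölder of order $\alpha$.

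KEY WORDS: Adaptive estimation; Edge estimation; Haar coefficients; Hausdorff distance; Minimax rate; Sharp cusp curve.

## 1. INTRODUCTION

Consider observations

$$Y_{i_1i_2}=f(i_1/n,i_2/n)+\varepsilon_{i_1i_2},\qquad i_1,i_2=1,\dots,n, \tag{1}$$

where $n$ is a power of two and the errors are independent $N(0,\sigma^2)$ with $\sigma>0$ known. The surface $f$ is regular off a nonempty compact set $\Gamma\subset[0,1]^2$, typically a union of curves. Within distance $t$ of any point of $\Gamma$ it varies by at least a multiple of $t^\alpha$. The order $\alpha=0$ gives jumps, and $0<\alpha<1$ gives sharp cusps. We wish to recover $\Gamma$ in Hausdorff distance.

Jump curves are well understood. Korostelev and Tsybakov (1993) obtained the minimax rate $\sqrt{\log n}/n$ for Lipschitz edges. For edges of smoothness $\gamma$ and $n^2$ random design points they obtained $(\log n/n^2)^{\gamma/(\gamma+1)}$. Müller and Song (1994) introduced a maximin estimate, and Bengs, Eulert and Holzmann (2019) constructed confidence sets. Henneuse (2024) extended the rate $\sqrt{\log n}/n$ to jump sets with corners and multiple points. Kim and Ohn (2026) treated piecewise smooth boundaries under random design and symmetric difference loss.

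Less is known about cusps. In one dimension, Raimondo (1998) attained the rate $N^{-1/(1+2\alpha)}$ from $N$ observations. Goldenshluger, Tsybakov and Zeevi (2006) found faster rates beyond order $1/2$ when the singularity has a known shape. For the support of a density, the joint effect of sharpness and boundary smoothness was studied by Härdle, Park and Tsybakov (1995) and by Hall, Nussbaum and Stern (1997). For cusp curves in model (1), the best result known to us is Theorem 1 of Wang (1998). It thresholds the minimum of a wavelet transform along candidate curves and has the rate $\{(\log n)^\eta/n\}^{1/(1+\alpha)}$, $\eta>1$, however smooth the curves are.

Under quantitative forms of Wang's assumptions on $f$, we show that the minimax rate for curves of smoothness $\gamma\ge1$ without free ends is

$$r_n(\alpha,\gamma,\tau)=\max\left\{\frac1n,\ \Big(\frac{\log n}{n^2}\Big)^{\frac1{1+2\alpha+1/\gamma}},\ \Big(\frac{\log n}{n^4}\Big)^{\frac1{2+4\alpha+\tau+1/\gamma}}\right\}. \tag{2}$$

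Here $\tau\in[0,1]$ expresses that the cusp, viewed at scale $t$, keeps its sign along stretches of length of order $t^\tau$. The value $\tau=1$ imposes nothing. The second term in (2) is at least the third when $\tau\le1/\gamma$, and is eventually smaller otherwise. For $n\ge4$,

$$r_n(\alpha,\gamma,\tau)\le r_n(\alpha,1,\tau)=r_n^0:=(\sqrt{\log n}/n)^{1/(1+\alpha)} .$$

If $\alpha>0$ and $\gamma>1$, all three terms in (2) are smaller than $n^{-1/(1+\alpha)}$ by a power of $n$, even for $\tau=1$.

Our estimate keeps the minimum along a candidate curve used by Müller and Song and by Wang. The minimum is now taken over a fixed number of long pieces, on each of which we pool the energy of Haar-type coefficients. Pooling along strips and curves comes from the detection literature (Arias-Castro, Donoho and Huo 2005; Arias-Castro, Efros and Levi 2010; Ofir et al. 2020). Energy statistics and random-sign lower bounds come from nonparametric testing (Ingster and Suslina 2003). The choice of scale follows the idea of Lepski, Mammen and Spokoiny (1997). To pass from detection to location, we show by interpolation that a candidate whose pieces all carry energy must follow a single true curve, even where curves cross or touch.

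Section 2 gives the assumptions and the statistics. Section 3 defines the estimate and states the upper and lower bounds. Section 4 works out examples, and Section 5 discusses what remains open. All theorems are proved in the Appendix.

## 2. CUSP CURVES AND HAAR-TYPE COEFFICIENTS

### 2.1 Assumptions

Write $d(p,S)$ for the distance from a point to a set, and $V^b=\{p:d(p,V)\le b\}$. Fix $\kappa\in(0,1/4]$.

A set $Z\subset\Gamma$ is *visible at scale $t$* if there are vectors $v,v'$ of length at most $t$ with the following property. For every $z\in Z$, the closed discs of radius $\kappa t$ about $z+v$ and $z+v'$ lie in $[0,1]^2$, and

$$f(p)-f(p')\ge\kappa t^\alpha\quad\text{for all $p$ in the first disc and $p'$ in the second.}$$

The basic assumptions are these.

**(C1)** $f$ is locally Lipschitz on $[0,1]^2\setminus\Gamma$, and at each $p$ in this set
$$\limsup_{p'\to p}\frac{|f(p')-f(p)|}{|p'-p|}\le\kappa^{-1}d(p,\Gamma)^{\alpha-1}.$$

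**(C2)** Each point of $\Gamma$ is visible at every scale $t\in(0,\kappa]$.

The next condition is used only when $\alpha$ is unknown.

**(H)** $|f(p)-f(p')|\le\kappa^{-1}|p-p'|^\alpha$ for all $p\ne p'$.

Conditions (C1) and (C2) quantify Wang's assumption that $f$ has $\alpha$ sharp cusps on the curves and is differentiable elsewhere. They do not follow from its literal wording, which needs some strengthening. For instance, the indicator of a horizontal segment at height $1/3$ satisfies that wording with $\alpha=0$, yet vanishes at every design point.

Condition (C1) allows the gradient growth of $d(p,\Gamma)^\alpha$. It also allows jumps of any size across $\Gamma$. To compare (C2) with Wang's definition, let $\alpha>0$ and $\Gamma\subset(0,1)^2$, and let $f$ be Hölder of order $\alpha$. Suppose that at each $z\in\Gamma$ the inequality $|f(z+tu)-f(z)|\ge Kt^\alpha$ holds for some unit vector $u$ and all $0<t\le t_0$. Then (C2) holds for small $\kappa$, with $\{v,v'\}=\{tu,0\}$.

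We next describe smoothness. For $\gamma\ge1$, a *$\gamma$-arc* is the graph, over either coordinate axis, of a $\kappa^{-1}$-Lipschitz function $g$ on a closed interval $I$, with the following property. For each $x_0\in I$ there is a polynomial $\Pi$ of degree less than $\gamma$ such that

$$|g(x)-\Pi(x)|\le\kappa^{-1}|x-x_0|^\gamma,\qquad x\in I. \tag{3}$$

The *core* of the arc is what remains when length $\kappa$ is removed from each end of $I$. For a set $V\subset\mathbb R^2$ and $\tau\in[0,1]$, consider two further conditions.

**(C3)** There are at most $1/\kappa$ $\gamma$-arcs contained in $\Gamma$ whose cores cover $\Gamma\cap V^\kappa$.

**(C4)** For each of these arcs and each $t\le\kappa$, every interval $J\subset I$ with $t<|J|\le t^\tau$ contains an interval of length $\kappa|J|$ over which the arc is visible at scale $t$.

A finite union of closed regular $C^\gamma$ curves satisfies (C3) with $V=\mathbb R^2$ and small $\kappa$, however the curves intersect. For piecewise smooth curves, (C3) holds when $V$ stays away from ends and corners. Condition (C4) is void for $\tau=1$. All the conditions become weaker as $\kappa$ decreases.

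We measure error on $V$ by

$$L_V(S,\Gamma)=\max\Big\{\sup_{p\in S\cap V}d(p,\Gamma),\ \sup_{z\in\Gamma\cap V}d(z,S)\Big\},$$

with $\sup\emptyset=0$. Thus $L=L_{\mathbb R^2}$ is the Hausdorff distance.

### 2.2 Coefficients Along Polynomial Arcs

Fix a degree $k\ge1$, an even integer $G$ and a power of two $A$. For a dyadic scale $s\in[1/n,1]$, tile the plane by the cells $((a_1-1)s,a_1s]\times((a_2-1)s,a_2s]$, $a\in\mathbb Z^2$. If the cell containing $p$ lies in $[0,1]^2$, let $\bar Y_s(p)$ be the average of its $(ns)^2$ observations.

Let $1\le l\le N$ be powers of two with $h=GNs\le1$. A *candidate* consists of a point $x_0\in s\mathbb Z\cap[0,1]$ and a polynomial $P$ of degree at most $k$ on the window $W=[x_0-h/2,x_0+h/2]$. At the $k+1$ equally spaced nodes of $W$, endpoints included, the values of $P$ must belong to $s\mathbb Z\cap[0,1]$ and differ from one another by at most $Ah$. The *center* of the candidate is $(x_0,P(x_0))$. We also include the candidates obtained by exchanging the axes.

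The window spans $GN$ columns of cells. Let $x_i$ be their midpoints and put $p_i=(x_i,P(x_i))$. Divide the columns into $G$ consecutive *pieces* of $N$ columns. Divide each piece into $m=N/l$ consecutive *blocks* of $l$ columns. For a given piece and offsets $w,w'\in\{-A^2,\dots,A^2\}^2$, put

$$X_j=\frac1l\sum_{i\in\text{block }j}\big\{\bar Y_s(p_i+sw)-\bar Y_s(p_i+sw')\big\},\qquad j=1,\dots,m.$$

Set $X_j=0$ if any cell involved lies outside the square. Thus $X_j$ is a Haar-type coefficient whose two halves are bent along $P$. The energy of the piece is

$$T(w,w')=\frac1m\sum_{j=1}^m\{X_j^2-\operatorname{Var}(X_j)\}. \tag{4}$$

The variances in (4) are known, since they do not depend on $f$.

## 3. CHANGE CURVE ESTIMATION

### 3.1 Energy Threshold Method

Let $s_0$ be the largest dyadic scale not exceeding $n^{-1/3}$, and let $\mathcal S$ be the set of dyadic scales in $[1/n,s_0]$. The method uses $\tau$, a working order $\hat\alpha$, and tuning constants $G,A,\delta,D,B$.

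For $s\in\mathcal S$ define

$$\lambda_s=\delta s^{2\hat\alpha},\qquad H_s=\max\Big\{\frac{\log n}{n^2s^{1+2\hat\alpha}},\ \frac{\log n}{n^4s^{2+4\hat\alpha+\tau}}\Big\}.$$

Let $N$ be the smallest power of two that is at least $\max\{A,DH_s/s\}$. Let $l$ be the largest power of two that is at most $\max\{1,\min(N,s^{\tau-1})/A\}$. Accept a candidate if

$$\min_{\text{pieces}}\ \max_{w,w'}\ T(w,w')\ge\lambda_s. \tag{5}$$

Let $S_s$ be the set of centers of accepted candidates. If $GNs>1$, put $S_s=\emptyset$.

The scale is then chosen point by point.

- A point $p\in S_s$ is *confirmed* at scale $s$ if $d(p,S_{s'})\le Bs'$ for every larger $s'\in\mathcal S$.
- A point confirmed at scale $s$ is *retained* if no point confirmed at a smaller scale lies within $Bs$ of it.

The estimate $\hat\Gamma$ is the set of retained points, or an arbitrary point if none is retained. For fixed $k$ and tuning constants it is computed in time polynomial in $n$.

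**Theorem 1.** *Fix $\kappa$, $k$, $\sigma$ and $\bar\alpha<1$. There are tuning constants and numbers $C,n_0$, depending only on these four quantities, with the following property. Let $n\ge n_0$, $\alpha\in[0,\bar\alpha]$, $\tau\in[0,1]$ and $\hat\alpha=\alpha$. If (C1) and (C2) hold, then with probability at least $1-n^{-2}$ both of the following are true.*

*(a) $L(\hat\Gamma,\Gamma)\le Cr_n^0$.*

*(b) $L_V(\hat\Gamma,\Gamma)\le Cr_n(\alpha,\gamma,\tau)$, simultaneously for all $V\subset\mathbb R^2$ and $\gamma\in[1,k+1]$ for which (C3) and (C4) hold.*

Part (a) lowers Wang's logarithmic exponent $\eta$ to $1/2$ and puts no geometric condition on $\Gamma$. Part (b) is the main result. For smooth closed curves it bounds the full Hausdorff distance. For piecewise smooth curves it gives the fast rate away from ends and corners, whose positions need not be known.

### 3.2 Unknown Order

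Let $\hat\omega$ be the largest absolute difference between the averages of two cells of side $s_0$ in the square that share an edge. Define

$$\hat\alpha=\log\hat\omega/\log s_0,\quad\text{truncated to }[0,1]. \tag{6}$$

**Theorem 2.** *If (H) also holds, Theorem 1 remains true with $\hat\alpha$ given by (6).*

The dependence on $(\kappa,k,\bar\alpha)$ can be removed at the cost of any prescribed factor $a_n\to\infty$. Let $C_j$ and $n_j$ be the constants for $(\kappa,k,\bar\alpha)=(1/j,j,1-1/j)$. Use the corresponding estimate with $j=j(n)\to\infty$ so slowly that $C_j\le a_n$ and $n_j\le n$ eventually. The classes increase with $j$. Hence on each fixed class both theorems eventually hold with $a_n$ in place of $C$.

### 3.3 Lower Bounds

**Theorem 3.** *Fix $\alpha\in[0,1)$, $\gamma\ge1$, $\tau\in[0,1]$ and $\sigma>0$. There are $\kappa_0,c>0$ such that the following holds for $\kappa\le\kappa_0$, all large $n$ and every estimate $\tilde\Gamma$.*

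*(a) Over the pairs $(f,\Gamma)$ satisfying (H) and (C1)–(C4) with $V=\mathbb R^2$,*
$$\sup P_f\{L(\tilde\Gamma,\Gamma)\ge c\,r_n(\alpha,\gamma,\tau)\}\ge1/2 .$$

*(b) Over the pairs satisfying (H), (C1) and (C2),*
$$\sup P_f\{L(\tilde\Gamma,\Gamma)\ge c\,r_n^0\}\ge1/2 .$$
*This remains true if $\Gamma$ is restricted to subarcs of a suitable known closed $C^\infty$ curve whose shape does not depend on $n$.*

So the rates in Theorems 1 and 2 are exact, logarithms included, and adaptation to $\alpha$ and $\gamma$ costs only a constant factor. Part (b) also explains why (C3) excludes free ends. A short gap in a smooth curve cannot be found by pooling along the curve.

## 4. EXAMPLES

### 4.1 A Cusp Along a Closed Curve

Let $\Gamma\subset(0,1)^2$ be a simple closed regular $C^2$ curve. Let $f=f_0+f_1\,d(\cdot,\Gamma)^\alpha$, where $0<\alpha<1$, the functions $f_0,f_1$ are Lipschitz, and $\min f_1>0$. For small $\kappa$, conditions (C1), (C3) and (H) hold with $\gamma=2$ and $V=\mathbb R^2$.

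On a subarc of small fixed length, take $v'=0$ and $v=t\nu$, where $\nu$ is the unit normal at one of its points. The contrast between the two discs is at least

$$(t/4)^\alpha\min f_1-(\kappa t)^\alpha\max f_1-O(t).$$

Hence (C2) and (C4) hold with $\tau=0$ for small $\kappa$.

For $\alpha=1/2$ the rates are as follows, with logarithms omitted.

| Method | Rate |
|---|---|
| Wang (1998) | $n^{-2/3}$ |
| Theorem 1 with $\tau=1$ | $n^{-8/11}$ |
| Theorem 1 with $\tau=0$ | $n^{-4/5}$ |

### 4.2 Two Surfaces From Wang's Simulations

Wang's second surface jumps along a circle. Here $\alpha=0$ and we may take $\gamma=2$. The Hausdorff error is $O_p(1/n)$, with no logarithm, even for $\tau=1$.

His third surface is a smooth function minus a multiple of $d(\cdot,\Gamma)^{1/5}$, where $\Gamma$ consists of the two diagonals of the square. Every subsegment of a diagonal contains one of comparable length at comparable distance from the crossing and the corners. On that part we argue as in Section 4.1, using a small multiple of $t\nu$. This gives (C4) with $\tau=0$, and also (C2) after a shift along the diagonal.

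Since $r_n(1/5,2,0)=1/n$ for large $n$, the error is $O_p(1/n)$ outside any fixed neighborhood of the four corners. This includes the crossing. Wang's rate for this surface is $n^{-5/6}$ times a power of $\log n$.

## 5. CONCLUSIONS AND DISCUSSION

Under (C1) and (C2), the exponent $1/(1+\alpha)$ is optimal for rough curves and for curves with free ends. For smooth curves without free ends it is replaced by (2). There are three regimes, in which accuracy is limited by the grid spacing, by the detection of a signed contrast, or by the detection of energy. Accuracy of the order of one pixel is attained when $\gamma(1-4\alpha)>1$ with no sign assumption, and when $\gamma(1-2\alpha)>1$ if $\tau=0$.

Several questions remain. The method does not adapt to $\tau$, although $\tau=1$ is always admissible. Its constants were chosen for the proofs, it is slower than a pyramid algorithm, and we have not studied it numerically. Finally, our lower bounds do not cover narrower classes in which the cusp profile has a known shape. The results of Goldenshluger, Tsybakov and Zeevi (2006) suggest that further gains are possible there.

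## APPENDIX: PROOFS

### Proofs of Lemmas

The letters $C$ and $c$ denote positive constants that may differ between occurrences, and $n$ is always large. In Lemmas A.1–A.5, the constants and the required size of $n$ depend only on $(\kappa,k,\sigma,\bar\alpha)$.

Let $\Lambda$ be the Lebesgue constant for interpolation at $k+1$ equally spaced nodes. Put

$$G=2(k^2+1)\lceil1/\kappa\rceil,\qquad K_0=\Lambda+(1+\Lambda)G/\kappa,$$

and let $A$ be a power of two with $A\ge2(K_0+3)/\kappa$. In particular $A\ge4/\kappa^2$. The constants $\delta$, $D$ and $B$ are fixed below, in that order.

**Lemma A.1.** *Assume (C2) and (H). There is $K_1=K_1(\kappa)\ge1$ such that, with probability at least $1-n^{-3}$, the estimate (6) satisfies*

$$K_1^{-1}s^\alpha\le s^{\hat\alpha}\le K_1s^\alpha,\qquad 1/n\le s\le1. \tag{A.1}$$

*Proof.* With the stated probability, every cell average at scale $s_0$ is within $3\sigma\sqrt{\log n}/(ns_0)=o(s_0)$ of its mean. By (H), the means of adjacent cells differ by at most $s_0^\alpha/\kappa$.

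Apply (C2) with $t=2s_0/\kappa$. Each of the two discs contains the cell in which its center lies. The means of these two cells differ by at least $\kappa s_0^\alpha$, and the cells are joined within the square by at most $10/\kappa$ steps between adjacent cells. So some adjacent means differ by at least $\kappa^2s_0^\alpha/10$.

Hence $\kappa^2/20\le\hat\omega/s_0^\alpha\le2/\kappa$. Before truncation, $s^{\hat\alpha-\alpha}=(\hat\omega/s_0^\alpha)^{\log s/\log s_0}$, and the exponent lies in $[0,3]$. Truncation can only move $\hat\alpha$ toward $\alpha$. $\square$

Inequality (A.1) is trivial when $\hat\alpha=\alpha$. We now fix

$$\delta=\frac{\kappa^2}{3K_1^2A(2A^2+1)^4}.$$

Let $\mu_j$ be the value of $X_j$ for noiseless data, and put $\bar T=m^{-1}\sum_j\mu_j^2$.

**Lemma A.2.** *If $D$ is large enough, then with probability at least $1-4n^{-3}$ every statistic used in (5) satisfies*

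$$|T-\bar T|\le\bar T/2+\lambda_s/4, \tag{A.2}$$

*whatever the value of $\hat\alpha$.*

*Proof.* Fix $(s,N,l)$, a candidate, a piece and the offsets. The vector $X=(X_j)$ is obtained by applying a difference of two matrices to the cell averages, which are independent with variance $\sigma^2/(ns)^2$. In each matrix the rows have disjoint supports and norm at most $l^{-1/2}$. Therefore $X=\mu+\xi$, where $\xi\sim N(0,\Sigma)$ and

$$\|\Sigma\|\le\beta:=4\sigma^2/(n^2s^2l).$$

Moreover $m(T-\bar T)=2\mu\cdot\xi+|\xi|^2-\operatorname{tr}\Sigma$.

Let $u>0$. With probability at least $1-2e^{-u}$,

$$|2\mu\cdot\xi|\le2|\mu|\sqrt{2\beta u}\le|\mu|^2/2+4\beta u .$$

Lemma 1 of Laurent and Massart (2000) implies that, for $a_j\ge0$ and independent standard normal $Z_j$,

$$\Big|\sum_j a_j(Z_j^2-1)\Big|\le2|a|_2\sqrt u+2|a|_\infty u$$

with probability at least $1-2e^{-u}$. Apply this to the eigenvalues of $\Sigma$. Outside an event of probability $4e^{-u}$ we obtain

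$$|T-\bar T|\le\frac{\bar T}2+\frac{4\sigma^2}{n^2s^2}\Big(2\sqrt{\frac u{lN}}+\frac{6u}N\Big). \tag{A.3}$$

There are at most $(1+\log_2n)^3$ possible triples $(s,N,l)$, and at most $2(n+1)^{k+2}$ candidates for each. So there are at most $n^{k+3}$ statistics. With $u=(k+6)\log n$, (A.3) holds for all of them with probability at least $1-4n^{-3}$.

Now take the $N$ and $l$ used by the estimate. The bound $N\ge DH_s/s$ gives

$$\frac{\log n}{n^2s^2N}\le\frac{s^{2\hat\alpha}}D,\qquad \frac1{n^2s^2}\sqrt{\frac{\log n}{s^{\tau-1}N}}\le\frac{s^{2\hat\alpha}}{\sqrt D}.$$

Also $l\ge\min(N,s^{\tau-1})/(2A)$. For $D\ge1$ the last term of (A.3) is therefore at most $Cs^{2\hat\alpha}/\sqrt D$, with $C$ independent of $D$. Choose $D$ so that $C/\sqrt D\le\delta/4$. $\square$

In Lemmas A.3–A.5 we assume (C1), (C2), (A.1) and (A.2), and treat two cases together.

- In case (a), we put $\gamma=1$ and $V=\mathbb R^2$, and assume nothing further.
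- In case (b), $\gamma\in[1,k+1]$, and (C3) and (C4) hold on $V$.

In both cases we write $r_n=r_n(\alpha,\gamma,\tau)$ and $t=A^2s$. For large $n$, $t\le\kappa$ for all $s\in\mathcal S$.

**Lemma A.3.** *There is $K_2\ge1$ such that, for $s\in\mathcal S$ with $s\ge K_2r_n$,*

$$h\le\max\{GAs,\ r_n^{1/\gamma}\}\qquad\text{and}\qquad h^\gamma\le GAs .$$

*In particular $h\to0$ uniformly, and in case (a) we have $N=A$ and $l=1$.*

*Proof.* By (2), $\log n/n^2\le r_n^{1+2\alpha+1/\gamma}$ and $\log n/n^4\le r_n^{2+4\alpha+\tau+1/\gamma}$. With (A.1), this gives $H_s\le K_1^4r_n^{1/\gamma}(r_n/s)$ for $s\ge r_n$. Since $h\le\max\{GAs,2GDH_s\}$, the first claim holds with $K_2=2GDK_1^4$. The second follows because $GAs\le1$ and $r_n\le s$. $\square$

**Lemma A.4.** *If $s\in\mathcal S$, $s\ge K_2r_n$ and $z\in\Gamma\cap V^{\kappa/2}$, then $d(z,S_s)\le Cs$.*

*Proof.* We first find a candidate with center within $Cs$ of $z$, and points $z_i\in\Gamma$, such that

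$$|p_i-z_i|\le K_0As\quad\text{for every column } i. \tag{A.4}$$

In case (a), round the two coordinates of $z$ to multiples of $s$. This gives $x_0$ and a constant polynomial $P$. Since $h=GAs$, (A.4) holds with $z_i=z$.

In case (b), $z$ lies in the core of an arc, say the graph of $g$ over the first axis. Obtain $x_0$ by rounding the abscissa of $z$. Then $W\subset I$, because $h\to0$. Let $P$ interpolate the values of $g$ at the nodes, rounded to multiples of $s$. These values differ by at most $h/\kappa+s\le Ah$, so $P$ defines a candidate. Comparing $P$ and $g$ with the polynomial in (3) at $x_0$ gives

$$\sup_W|P-g|\le\Lambda s+(1+\Lambda)h^\gamma/\kappa\le K_0As .$$

So (A.4) holds with $z_i=(x_i,g(x_i))$.

Call a block *good* if there is a set $Z$, visible at scale $t$, such that each $z_i$ of the block is within $\kappa t/2$ of a point of $Z$. We claim that every piece has at least $m/A$ good blocks.

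If $l\le A$, the points $z_i$ of any one block are within $(1+1/\kappa)As\le\kappa t/2$ of one another. So every block is good by (C2).

If $l>A$, we are in case (b). The number $m$ is a multiple of $A$, so the piece splits into runs of $A$ blocks. Each run covers an interval $J$ with

$$t<|J|=Als\le s^\tau\le t^\tau .$$

The subinterval supplied by (C4) has length $\kappa Als\ge2ls$. It therefore contains a whole block, which is good. This proves the claim.

For a good block, let $v,v'$ be the vectors attached to $Z$. Let $w,w'$ be lattice points nearest to $v/s$ and $v'/s$; these are admissible offsets. By (A.4), the cell containing $p_i+sw$ lies within $(K_0A+3)s\le\kappa t/2$ of $z_i+v$. The same holds for $w'$ and $v'$. The two cells thus lie in the two discs belonging to one point of $Z$. It follows that $\mu_j\ge\kappa t^\alpha\ge\kappa s^\alpha$.

There are $(2A^2+1)^4$ pairs of offsets. Hence in each piece some pair satisfies

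$$\bar T\ge\frac{\kappa^2s^{2\alpha}}{A(2A^2+1)^4}\ge3\lambda_s .$$

By (A.2), $T\ge\lambda_s$ for that pair. So the candidate is accepted. $\square$

**Lemma A.5.** *If $s\in\mathcal S$, $s\ge K_2r_n$ and $p\in S_s\cap V^{\kappa/2}$, then $d(p,\Gamma)\le Cs$.*

*Proof.* Take an accepted candidate with center $p$. By (A.2), each of its pieces has offsets with $\bar T\ge\lambda_s/2$.

Pair the design points in the cells of $p_i+sw$ and $p_i+sw'$ by translation. The segment joining a pair lies in the square and within $2t$ of $p_i$. Suppose that $d(p_i,\Gamma)>(K+2)t$, where $K\ge1$. By (C1), $f$ changes along each such segment by at most

$$4t\kappa^{-1}(Kt)^{\alpha-1}\le4\kappa^{-1}A^2K^{\bar\alpha-1}s^\alpha .$$

By (A.1), this is less than $(\lambda_s/2)^{1/2}$ when $K$ is a large enough constant. If that happened in every column of a piece, we would have $\bar T<\lambda_s/2$. Therefore

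$$\text{every piece contains a column } i \text{ with } d(p_i,\Gamma)\le Cs. \tag{A.5}$$

The graph of $P$ over $W$ has diameter at most $(1+2\Lambda A)h$. In case (a), $h=GAs$, and the lemma follows.

In case (b), choose one column as in (A.5) from each odd-numbered piece, together with a nearest point of $\Gamma$. These $G/2$ points of $\Gamma$ lie in $V^\kappa$, because $h\to0$. By (C3) and the choice of $G$, at least $k^2+1$ of them lie in the core of a single arc. Keep $k^2+1$ such columns. Their midpoints $x_i$ are at least $h/G$ apart.

Order the coordinates so that this arc is $\{(u_1,g(u_1)):u_1\in I\}$. In these coordinates the candidate is $x\mapsto(u_1(x),u_2(x))$, which is either $(x,P(x))$ or $(P(x),x)$. Let $u_*$ be the first coordinate of one of the chosen core points. For all $x\in W$ we have $|u_1(x)-u_*|\le Ch$, and hence $u_1(x)\in I$. With $\Pi$ the polynomial in (3) at $u_*$, Lemma A.3 gives

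$$|g(u_1(x))-\Pi(u_1(x))|\le Ch^\gamma\le Cs,\qquad x\in W. \tag{A.6}$$

At the kept midpoints, $|u_2(x_i)-g(u_1(x_i))|\le Cs$, because $g$ is Lipschitz. So the polynomial

$$\Delta(x)=u_2(x)-\Pi(u_1(x)),$$

whose degree is at most $k^2$, is bounded by $Cs$ at $k^2+1$ points of $W$ that are at least $h/G$ apart. Lagrange's formula yields $|\Delta(x_0)|\le(k^2+1)G^{k^2}Cs$. By (A.6), $p$ is within $Cs$ of the point $(u_1(x_0),g(u_1(x_0)))$, which belongs to $\Gamma$. $\square$

We now construct the surfaces for the lower bounds. Here constants may depend on $(\alpha,\gamma,\tau,\sigma)$.

Let $\Gamma_0\subset[1/8,7/8]^2$ be a translate of a fixed convex closed $C^\infty$ curve. We take its lowest part to contain $[1/3,2/3]\times\{y_0\}$, where $y_0=1/4+1/(2n)$ is midway between two design rows. Let $\rho_0$ be the corresponding translate of a fixed $C^\infty$ function that is negative inside the curve, positive outside, and equal to the signed distance near it. For a small fixed $b>0$,

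$$\rho_0(x,y)=y_0-y\quad\text{on a fixed neighborhood of } R=[0.4,0.6]\times[y_0-b,y_0+b].$$

Fix three $C^\infty$ functions with values in $[0,1]$:

- $\phi$ is supported in $(0,1)$, and $\phi(1/2)=1$;
- $\zeta$ is supported in $(-b,b)$ and equals $1$ near $0$;
- $\chi$ equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$.

Let $1/(7n)\le r\le n^{-1/3}$, and now write $h=4\|\phi'\|_\infty r^{1/\gamma}$. Take $M=\lfloor1/(10h)\rfloor$ consecutive intervals $W_1,\dots,W_M$ of length $h$ in $[0.45,0.55]$. Then $\log M\ge c\log n$. Put

$$g_i(x)=r\phi\{(x-\min W_i)/h\},\qquad \rho_i(x,y)=\rho_0(x,y)-g_i(x)\zeta(y-y_0).$$

The curve $\Gamma_i=\{\rho_i=0\}$ is $\Gamma_0$ with its flat part replaced by the graph of $y_0-g_i$. We have $|g_i'|\le1/4$, and on the square

$$\rho_0-r\le\rho_i\le\rho_0,\qquad|\nabla\rho_i-\nabla\rho_0|\le1/3,\qquad|\rho_i|\asymp d(\cdot,\Gamma_i).$$

With the convention $u_+^\alpha=0$ for $u\le0$, define for $0\le i\le M$

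$$f_i=(-\rho_0)_+^\alpha\,\chi(-\rho_0/r)+\psi\,(\rho_i)_+^\alpha\{1-\chi(\rho_i/r)\}. \tag{A.7}$$

The first term supplies the cusp at scales above $r$ and is the same for all $i$. The second supplies it at scales below $r$. The factor $\psi$ equals $1$ outside $R$. On $R\cap\{\rho_i>0\}$ it is chosen in one of three ways.

**Construction I (constant sign).** Take $\psi=1$.

**Construction II (random signs, for $\tau>1/\gamma$).** Split every $W_j$ into $m$ equal intervals of length $\ell\in[10r^\tau,20r^\tau]$. This is possible because $h/r^\tau\to\infty$. Let $\mathcal E$ be the set of all their endpoints. Let $\xi(x)$ be a constant sign on each of these intervals, and $1$ elsewhere. Take

$$\psi(x,y)=\xi(x)\,\chi\{d(x,\mathcal E)/\rho_i(x,y)\}. \tag{A.8}$$

**Construction III (a gap, with $\gamma=1$).** Omit the bump, so that $\rho_i=\rho_0$. For $i\ge1$ use (A.8), with $\mathcal E$ the two endpoints of $W_i$, $\xi=0$ on $W_i$, and $\xi=1$ elsewhere. Redefine $\Gamma_i$ as $\Gamma_0$ with the open flat segment over $W_i$ removed. For $i=0$ take $\psi=1$.

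**Lemma A.6.** *There is $\kappa_0>0$, independent of $n$, $r$, $i$ and the signs, such that all these pairs $(f_i,\Gamma_i)$ satisfy (C1), (C2) and (H) with $\kappa=\kappa_0$. In Constructions I and II they also satisfy (C3) and (C4) with $V=\mathbb R^2$. Moreover $L(\Gamma_i,\Gamma_j)\ge r/2$ for $1\le i<j\le M$.*

*Proof.* **Conditions (C1) and (H).** The first term of (A.7) is supported where $-\rho_0\ge r$. There $d(\cdot,\Gamma_i)\le C|\rho_0|$, and its gradient is at most $C|\rho_0|^{\alpha-1}$.

The second term has gradient at most $C\rho_i^{\alpha-1}$ on $\{\rho_i>0\}$. Indeed, $\chi'$ is supported in $[1,2]$, and $\psi$ vanishes near the discontinuities of $\xi$. On the support of this term, $d(\cdot,\Gamma_i)\le C\rho_i$. That includes Construction III, where the term vanishes over the gap. This proves (C1).

Also $|f_i|\le Cd(\cdot,\Gamma_i)^\alpha$ off $\Gamma_i$, and $f_i=0$ on $\Gamma_i$. Condition (H) follows from the gradient bound if $|p-p'|\le d(p,\Gamma_i)/2$, and from this size bound otherwise.

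**Condition (C3) and separation.** Cover $\Gamma_0$ by the cores of a fixed finite family of smooth graphs, and subtract $g_i$ from those along the flat part. Since $\|g_i^{(j)}\|_\infty\le C_jrh^{-j}$ and $r\le h^\gamma$, the bumps have bounded Hölder norm of order $\gamma$. This gives (C3).

The tip of the $i$th bump is at vertical distance $r$ from the graph of $y_0-g_j$, whose slope is at most $1/4$. So it is at distance at least $r/2$ from $\Gamma_j$. In Construction III, the midpoint of the $i$th gap lies on $\Gamma_j$ and is at distance $h/2\ge r/2$ from $\Gamma_i$.

**Conditions (C2) and (C4).** Let $c_1$ be a small constant. Let $Z$ be a subarc of $\Gamma_i$ of diameter at most $c_1$, and let $\nu$ be the unit vector $\nabla\rho_0$ at one of its points. Within $2c_1$ of $Z$ we have $1/2\le\nu\cdot\nabla\rho_i\le3/2$ and $|\nabla\rho_i|\le2$. Hence, for $z\in Z$ and $0<a\le c_1$,

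$$a/4\le\pm\rho_i\le2a\quad\text{on the disc of radius $a/8$ about } z\pm a\nu. \tag{A.9}$$

Call these the outer and inner discs. Both lie in the square.

Suppose first that $12r\le t\le c_1$, and take $a=t$. On the outer disc $\rho_i\ge3r$, so $f_i=0$. On the inner disc $-\rho_0\ge t/4-r\ge t/6\ge2r$, so $f_i\ge t^\alpha/6$. Thus every such $Z$ is visible at scale $t$ when $\kappa$ is small. This gives (C2) and (C4) at these scales.

Suppose next that $t<12r$. Let $Z_0$ be a subarc of length $\ell_0$, where $t/2\le\ell_0\le Ct^\tau$. Mark the points of $\Gamma_i\cap R$ whose abscissa is in $\mathcal E$. There are none in Construction I and at most two in Construction III. In Construction II they are at least $r^\tau\ge t^\tau/12$ apart. So $Z_0$ contains a bounded number of marked points. It therefore contains a subarc $Z$ of length $c\ell_0\le c_1$ whose distance along the curve from every marked point is at least $c\ell_0$.

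Take $a=c_2t$, with $c_2\le1/24$ a sufficiently small constant. At any point of $R$ in an outer disc we then have $d(x,\mathcal E)\ge4a\ge2\rho_i$. Hence $\psi$ has one constant value, $1$ or $-1$, on all the outer discs. Since $2a\le r$, (A.9) shows that $f_i=\psi\rho_i^\alpha$ on these discs, with $\rho_i\ge a/4$. On the inner discs $\rho_i<0$ and $\rho_0\ge\rho_i\ge-r$, so $f_i=0$. Thus $Z$ is visible at scale $t$ for small $\kappa$, which gives (C4).

For (C2) at a point $z$, apply this argument to a subarc $Z_0$ of length $t/2$ containing $z$. Pick $z'\in Z$ and use the vectors $z'-z\pm a\nu$, which have length at most $t$. $\square$

**Lemma A.7.** *Let $P_u=\frac12N(u,I)+\frac12N(-u,I)$. If $|u|^2,|u'|^2\le\eta\le1$, then the Kullback–Leibler divergence satisfies $\mathrm{KL}(P_u,P_{u'})\le2\eta^2$.*

*Proof.* The density of $P_u$ with respect to $N(0,I)$ is $q_u(y)=e^{-|u|^2/2}\cosh(u\cdot y)\ge e^{-1/2}$. Under $N(0,I)$ we have $E\,q_uq_{u'}=\cosh(u\cdot u')\ge1$. Bounding KL by the chi-square divergence gives

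$$\mathrm{KL}(P_u,P_{u'})\le e^{1/2}E(q_u-q_{u'})^2\le e^{1/2}(2\cosh\eta-2)\le2\eta^2.\qquad\square$$

### Proofs of Theorems 1 and 2

By Lemmas A.1 and A.2, (A.1) and (A.2) hold together with probability at least $1-n^{-2}$. This event does not depend on $V$ or $\gamma$. We argue on it, treating cases (a) and (b) at once.

Let $K_3$ be a constant valid in both Lemma A.4 and Lemma A.5. Neither lemma involves $B$, so we may set $B=2K_3$. Let $s_*$ be the smallest scale in $\mathcal S$ with $s_*\ge K_2r_n$. It exists because $r_n\le r_n^0=o(s_0)$ uniformly. Also $s_*\le2K_2r_n$, because $r_n\ge1/n$. All distances below are $O(s_0)$, so the points that occur stay in the stated neighborhoods of $V$.

First, every $p\in S_{s_*}\cap V^{\kappa/4}$ is confirmed. Lemma A.5 gives $z\in\Gamma$ within $K_3s_*$ of $p$. For $s'>s_*$, Lemma A.4 then gives $d(p,S_{s'})\le K_3s_*+K_3s'\le Bs'$.

Next, let $p\in V$ be retained at scale $s$, and suppose that $s>s_*$. Lemma A.5 at scale $s$ and Lemma A.4 at scale $s_*$ give a point $p'\in S_{s_*}\cap V^{\kappa/4}$ with $|p-p'|\le K_3s+K_3s_*\le Bs$. This point is confirmed, which contradicts the retention of $p$. So $s\le s_*$. Since $p$ is confirmed, it lies within $Bs_*$ of $S_{s_*}$. Lemma A.5 now gives

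$$d(p,\Gamma)\le(B+K_3)s_* .$$

Finally, let $z\in\Gamma\cap V$. By Lemma A.4 and the first step, a point confirmed at scale $s_*$ lies within $K_3s_*$ of $z$. If it is not retained, move to a point confirmed at a smaller scale within distance $Bs_*$, and continue in the same way. The scale at least halves at each move. The process therefore ends at a retained point after a total displacement of at most $2Bs_*$. Hence

$$d(z,\hat\Gamma)\le(K_3+2B)s_* .$$

Together these bounds give $L_V(\hat\Gamma,\Gamma)\le10K_2K_3\,r_n$. $\square$

### Proof of Theorem 3

Let $Q_i$ be the law of the data under $f_i$. In Construction II, average this law over independent uniform signs. By Fano's inequality, any rule for recovering $i\in\{1,\dots,M\}$ has average error probability at least

$$1-\frac{\max_i\mathrm{KL}(Q_i,Q_0)+\log2}{\log M}.$$

By Lemma A.6, an estimate with Hausdorff error less than $r/4$ identifies $i$. Every surface in the mixtures belongs to the relevant class, and $\log M\ge c\log n$. It is thus enough to find $r$ at least a constant multiple of the claimed rate such that

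$$\max_i\mathrm{KL}(Q_i,Q_0)\le Cc_*\log n, \tag{A.10}$$

where $c_*\le1/7$ is a constant that we may take as small as we wish, and $C$ does not depend on $c_*$.

Within $R$, the second term of (A.7) is at most $2r^\alpha$ in absolute value, and it vanishes unless $y_0-3r<y<y_0$. Over an interval $U$ with $|U|\ge r$, this strip contains at most $Cn^2|U|r$ design points. It contains none if $r=1/(7n)$.

*Part (a).* Write $r_n=r_n(\alpha,\gamma,\tau)$. There are three cases.

1. Suppose that $c_*r_n\le1/(7n)$. Use Construction I with $r=1/(7n)$. Then $Q_i=Q_0$ for all $i$.

2. Suppose that $c_*r_n>1/(7n)$ and that $r_n$ equals the second term of (2). Use Construction I with $r=c_*r_n$. The surfaces $f_i$ and $f_0$ differ only in the strip over $W_i$, so
$$\mathrm{KL}(Q_i,Q_0)\le Cn^2hr^{1+2\alpha}\le Cn^2r^{1+2\alpha+1/\gamma}\le Cc_*\log n .$$

3. In the remaining case, $r_n$ equals the third term of (2) and exceeds the second, which forces $\tau>1/\gamma$. Use Construction II with $r=c_*r_n$. Subtract the first term of (A.7) from the data and divide by $\sigma$.

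   Under both $Q_i$ and $Q_0$, the groups of observations in $R$ over different intervals of length $\ell$ are independent of one another and of the remaining data. The two laws differ only on the $m$ groups over $W_i$. On each of these groups they have the form in Lemma A.7, with $\eta=Cn^2\ell r^{1+2\alpha}$. Since $m=h/\ell$,
$$m\eta^2\le Cn^4h\ell r^{2+4\alpha}\le Cn^4r^{2+4\alpha+\tau+1/\gamma}\le Cc_*\log n .$$
   As $m\ge cr^{1/\gamma-\tau}$ grows like a power of $n$, it follows that $\eta\le1$ for large $n$. Lemma A.7 then gives $\mathrm{KL}(Q_i,Q_0)\le2m\eta^2$.

In each case $r\ge c_*r_n$ and (A.10) holds.

*Part (b).* Use Construction III with $r=c_*r_n^0$, which exceeds $1/(7n)$ for large $n$. Each $\Gamma_i$ is a subarc of $\Gamma_0$. The surfaces $f_i$ and $f_0$ differ only in the part of the strip where $d(x,W_i)\le4r$, and $h\le Cr$. Hence

$$\mathrm{KL}(Q_i,Q_0)\le Cn^2r^{2+2\alpha}\le Cc_*\log n,$$

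which is (A.10). $\square$

## REFERENCES

Arias-Castro, E., Donoho, D. L., and Huo, X. (2005), "Near-Optimal Detection of Geometric Objects by Fast Multiscale Methods," *IEEE Transactions on Information Theory*, 51, 2402–2425.

Arias-Castro, E., Efros, B., and Levi, O. (2010), "Networks of Polynomial Pieces With Application to the Analysis of Point Clouds and Images," *Journal of Approximation Theory*, 162, 94–130.

Bengs, V., Eulert, M., and Holzmann, H. (2019), "Asymptotic Confidence Sets for the Jump Curve in Bivariate Regression Problems," *Journal of Multivariate Analysis*, 173, 291–312.

Goldenshluger, A., Tsybakov, A., and Zeevi, A. (2006), "Optimal Change-Point Estimation From Indirect Observations," *The Annals of Statistics*, 34, 350–372.

Hall, P., Nussbaum, M., and Stern, S. E. (1997), "On the Estimation of a Support Curve of Indeterminate Sharpness," *Journal of Multivariate Analysis*, 62, 204–232.

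Härdle, W., Park, B. U., and Tsybakov, A. B. (1995), "Estimation of Non-Sharp Support Boundaries," *Journal of Multivariate Analysis*, 55, 205–218.

Henneuse, H. (2024), "A Geometric Approach for Multivariate Jumps Detection," arXiv:2410.03231.

Ingster, Yu. I., and Suslina, I. A. (2003), *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*, New York: Springer.

Kim, K., and Ohn, I. (2026), "Rate-Optimal Neural Boundary Detection From Unlabeled Noisy Images," arXiv:2606.00715.

Korostelev, A. P., and Tsybakov, A. B. (1993), *Minimax Theory of Image Reconstruction*, New York: Springer.

Laurent, B., and Massart, P. (2000), "Adaptive Estimation of a Quadratic Functional by Model Selection," *The Annals of Statistics*, 28, 1302–1338.

Lepski, O. V., Mammen, E., and Spokoiny, V. G. (1997), "Optimal Spatial Adaptation to Inhomogeneous Smoothness: An Approach Based on Kernel Estimates With Variable Bandwidth Selectors," *The Annals of Statistics*, 25, 929–947.

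Müller, H. G., and Song, K. S. (1994), "Maximin Estimation of Multidimensional Boundaries," *Journal of Multivariate Analysis*, 50, 265–281.

Ofir, N., Galun, M., Alpert, S., Brandt, A., Nadler, B., and Basri, R. (2020), "On Detection of Faint Edges in Noisy Images," *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 42, 894–908.

Raimondo, M. (1998), "Minimax Estimation of Sharp Change Points," *The Annals of Statistics*, 26, 1379–1397.

Wang, Y. (1998), "Change Curve Estimation via Wavelets," *Journal of the American Statistical Association*, 93, 163–172.
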